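\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}_n}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\tr}{\operatorname{tr}}

\title{\bf A single line of parameters gives the minimax lower bound for the linear-in-means model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hayes and Levin showed that the intercept, contagion and interference coefficients of the linear-in-means model have minimax estimation error at least of order $1/\|G\|_F$, where $G$ is the row-normalized adjacency matrix. We give a short proof. It uses one line in the parameter space, along which all three coefficients change while the conditional mean of the outcomes stays fixed. The theorem then follows from a matrix identity, Pinsker's inequality and the pigeonhole principle. The argument also strengthens the result: the three errors are large simultaneously, with absolute constants, at every sample size and for every treatment assignment that is independent of the regression errors.
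\end{abstract}

\section{Introduction}

In the linear-in-means model, each of $n$ nodes in a network responds to its own treatment and to the average treatment and outcome among its neighbors. If $A_{ij} \ge 0$ is the weight of the edge between nodes $i$ and $j$, and $d_i = \sum_j A_{ij}$, then the outcomes $Y_i$ and treatments $T_i$ satisfy
\begin{equation}\label{eq:node}
Y_i = \alpha + \frac{\beta}{d_i}\sum_{j} A_{ij} Y_j + \gamma T_i + \frac{\delta}{d_i}\sum_{j} A_{ij} T_j + \varepsilon_i .
\end{equation}
The peer effects are the contagion coefficient $\beta$ and the interference coefficient $\delta$. Whether they are identified is the subject of a large literature \citep{manski1993,bramoulle2009}. How accurately they can be estimated is a separate question. \citet{lee2004} and \citet{wang2025} found that standard estimators can converge slowly, or not at all, when degrees grow. The main theorem of \citet{hayes2025} says that this difficulty affects every estimator: in a randomized experiment, the worst-case errors in $\alpha$, $\beta$ and $\delta$ are at least of order $1/\|G\|_F$, where $G_{ij} = A_{ij}/d_i$.

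Theirs is the only proof of this theorem that we know. It makes a separate reduction to hypothesis testing for each coefficient, through Theorem~2.5 of \citet{tsybakov2009}. For $\beta$, it bounds a Kullback--Leibler divergence with a double Neumann series and an eigenvalue estimate for a log-determinant. For $\delta$ and $\alpha$, it controls the neighborhood averages of the treatments with the Hanson--Wright inequality, and then conditions on the resulting event.

We replace these three arguments with one. At the parameter value $(\alpha,\beta,\gamma,\delta) = (1-b,\,b,\,1,\,-b)$, the conditional mean of $Y_i$ is $1+T_i$ for every $b$. Once this mean is subtracted, the treatments play no further role, so no concentration inequality is needed. Moreover, estimating any one of $\alpha$, $\beta$ and $\delta$ is the same as estimating $b$. It remains to compare two centered Gaussian distributions. We do so with the symmetrized divergence, which contains no determinant and turns out to be a perfect square.

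Each ingredient has a history. The relation $\gamma\beta+\delta=0$, which holds on our line, is the common factor restriction of spatial econometrics \citep{burridge1981}, and is the case set aside in the identification result of \citet{bramoulle2009}. It reduces Equation~\eqref{eq:node} to the network disturbance model, for which \citet{barbour2020} gave a Cram\'er--Rao bound that limits precision in dense networks. The Gaussian distributions we compare are the ones that \citet{hayes2025} use for $\beta$. Frobenius norm bounds on the distance between Gaussians are well known \citep{barsov1987,devroye2018}; we prove the one we need, using the divergence of \citet{jeffreys1946}. Our counting step is a form of the testing method of \citet{lecam1973}, which \citet{dagan2021} used to obtain similar Frobenius norm lower bounds for Ising models. What we add is the observation that a single common factor line yields the whole theorem.

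\textbf{Our contributions.}
\begin{enumerate}
\item We prove the lower bound of Hayes and Levin (Theorem~\ref{thm:HL}) in about a page, with Pinsker's inequality as the only cited result (Appendix~\ref{app:main}).
\item The same proof shows that the three errors are large on a common event, and it removes the assumptions on the distribution of the treatments (Theorem~\ref{thm:main}).
\end{enumerate}

\subsection*{Notation}

We write $\one$ for the vector of $n$ ones, $\|\cdot\|$ for the Euclidean norm of a vector or the spectral norm of a matrix, and $\|\cdot\|_F$ for the Frobenius norm. Recall that $\|M\| \le \|M\|_F$ and $\|LM\|_F \le \|L\|\,\|M\|_F$. The total variation distance is $\TV(P,Q) = \sup_E |P(E)-Q(E)|$. When applied to random vectors or densities, it refers to the corresponding laws.

\section{The linear-in-means model}

We work in the setting of \citet{hayes2025}. The network is held fixed; if it is random, all statements are conditional on it. Degrees are positive, so that $G$ is defined, and $G\one = \one$. In particular, $\|G\|_F \ge \|G\| \ge 1$. In vector form, Equation~\eqref{eq:node} reads
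\begin{equation}\label{eq:model}
(I - \beta G)\,Y = \alpha \one + \gamma T + \delta GT + \varepsilon .
\end{equation}
The parameter $\theta = (\alpha,\beta,\gamma,\delta)$ ranges over $\Theta = \R \times (-1,1) \times \R \times \R$. Since $G$ is row-stochastic and $|\beta|<1$, Equation~\eqref{eq:model} has a unique solution $Y$.

Throughout, $\varepsilon \sim \mathcal N(0,\sigma^2 I)$ with $\sigma>0$, the errors $\varepsilon$ are independent of $T$, and the law of $T$ does not depend on $\theta$. We write $\bbP_\theta$ for the law of $(T,Y)$. An estimator $\hat\theta = (\hat\alpha,\hat\beta,\hat\gamma,\hat\delta)$ is a measurable function of $(T,Y)$. It may depend on $G$, on $\sigma$ and on the law of $T$.

\section{The intercept and peer effects are hard to estimate at the same parameter value}

We first state the result to be proved. All infima below are over estimators.

\begin{theorem}[{\citealp[Theorem~2]{hayes2025}}]\label{thm:HL}
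Let $T_1,\dots,T_n$ be i.i.d.\ with mean $\tau$. There are positive constants $c_\beta$, $c_\delta$ and $c_0$ such that, for all sufficiently large $n$,
\[
\inf_{\hat\theta}\, \sup_{\theta\in\Theta}\, \min\left\{
\bbP_\theta\left[|\hat\beta-\beta| \ge \frac{c_\beta}{\|G\|_F}\right],\;
\bbP_\theta\left[|\hat\delta-\delta| \ge \frac{c_\delta}{\|G\|_F}\right]
\right\} \ge c_0 .
\]
When $\tau \ne 0$, there are also positive constants $c_\alpha$ and $c_\alpha'$ for which
\[
\inf_{\hat\theta}\, \sup_{\theta\in\Theta}\,
\bbP_\theta\left[|\hat\alpha-\alpha| \ge \frac{c_\alpha}{\|G\|_F}\right] \ge c_\alpha' .
\]
\end{theorem}

We prove it in the following stronger form.

\begin{theorem}\label{thm:main}
For every $n$, every law of $T$ and every integer $k \ge 5$,
\begin{equation}\label{eq:main}
\inf_{\hat\theta}\, \sup_{\theta\in\Theta}\,
\bbP_\theta\left[ \min\left\{ |\hat\alpha-\alpha|,\, |\hat\beta-\beta|,\, |\hat\delta-\delta| \right\} \ge \frac{1}{2k^2\|G\|_F} \right]
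\ge 1-\frac{4}{k} .
\end{equation}
\end{theorem}

Appendix~\ref{app:main} contains the proof. To recover Theorem~\ref{thm:HL}, take $k=8$ and $c_\alpha=c_\beta=c_\delta=1/128$. The event in Equation~\eqref{eq:main} is then contained in each of the three events in Theorem~\ref{thm:HL}. Both conclusions therefore hold with $c_0=c_\alpha'=1/2$, for every $n$ and whether or not $\tau=0$.

\begin{example}[Binary networks]
If $A_{ij}\in\{0,1\}$ and the minimum degree is $d_{\min}$, then $\|G\|_F^2 = \sum_i 1/d_i \le n/d_{\min}$. Every estimator thus has a parameter value at which, with probability at least $1/2$, all three errors are at least $\sqrt{d_{\min}/n}\,/128$. When $d_{\min}$ is of order $n$, none of the three coefficients has a uniformly consistent estimator. This holds for Bernoulli experiments, cluster randomized experiments and fixed covariates alike.
\end{example}

\begin{remark}[Comparison with the original argument]
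Using one line avoids three difficulties in the original argument. First, separate lower bounds for $\beta$ and $\delta$ may be attained at different parameter values, whereas Theorem~\ref{thm:HL} places the minimum inside the supremum and so requires a common value. Second, the Hanson--Wright step needs sub-Gaussian treatments, whereas the statement assumes only a mean. Third, the Neumann series is bounded there using $\|G\|\le 1$, which can fail when degrees are unequal: a star has $\|G\|=\sqrt{n-1}$.
\end{remark}

On our line, contagion and interference cancel exactly, in the sense that $\gamma\beta+\delta=0$. The next result, which is not needed for either theorem, shows that the method does not rely on exact cancellation.

\begin{proposition}\label{prop:shift}
Let $T_1,\dots,T_n$ be i.i.d.\ with mean $\tau$ and finite variance $\sigma_T^2$, and fix $\kappa\in\R$. Then Equation~\eqref{eq:main} holds with the supremum restricted to $\{\theta\in\Theta : \gamma\beta+\delta=\kappa\}$, provided that the constant $4$ is replaced by $4+|\kappa|\sigma_T\|G\|/(2\sigma)$.
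\end{proposition}

Appendix~\ref{app:shift} contains the proof. In particular, for sequences of networks with bounded $\|G\|$, such as undirected regular networks, the lower bound has the same order at every fixed value of $\gamma\beta+\delta$.

\section{Discussion}

\citet{hayes2025} explain their lower bound through asymptotic collinearity: neighborhood averages of independent treatments are nearly constant. Theorem~\ref{thm:main} shows that the worst-case bound holds whether or not these averages concentrate. Tailoring the treatment assignment to the network therefore cannot remove it, although doing so may help at particular parameter values.

Our argument lets $\beta$ vary, so it does not address the submodel in which contagion is known to be absent. That submodel is not part of Theorem~\ref{thm:HL}, and there the concentration of $GT$ used by Hayes and Levin is the relevant mechanism. Like them, we prove lower bounds only.

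\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Pinsker's inequality \citep[Lemma~2.5]{tsybakov2009} states that $2\TV(p,q)^2 \le \int p\log(p/q)$ for probability densities $p$ and $q$. Exchanging $p$ and $q$ and adding the two inequalities gives
\begin{equation}\label{eq:pinsker}
4\TV(p,q)^2 \le \int (p-q)\log\frac{p}{q} .
\end{equation}

\begin{lemma}\label{lem:gauss}
If $M\in\R^{n\times n}$ and $\|M\|_F\le 1/3$, then
$\TV\big((I-M)^{-1}\varepsilon,\ \varepsilon\big) \le \|M\|_F$.
\end{lemma}

\begin{proof}
By scaling, assume that $\sigma=1$. Let $S=I-M$. Since $\|Sx\|\ge\frac23\|x\|$ for all $x$, the matrix $S$ is invertible and $\|S^{-1}\|\le\frac32$. The densities $p$ of $S^{-1}\varepsilon$ and $q$ of $\varepsilon$ satisfy
\[
\log\frac{p(z)}{q(z)} = \text{constant} + \tfrac12\left(\|z\|^2-\|Sz\|^2\right),
\]
and the constant integrates to zero against $p-q$. Because $\bbE\|L\varepsilon\|^2=\|L\|_F^2$ for every matrix $L$,
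\[
\int (p-q)\log\frac pq
= \tfrac12\left(\|S^{-1}\|_F^2-n\right)-\tfrac12\left(n-\|S\|_F^2\right)
= \tfrac12\left\|S^{-1}-S^\top\right\|_F^2 ,
\]
where the last step uses that the Frobenius inner product of $S^\top$ and $S^{-1}$ is $\tr(SS^{-1})=n$. Now $S^{-1}-S^\top=S^{-1}M+M^\top$ has Frobenius norm at most $\frac52\|M\|_F$. By Equation~\eqref{eq:pinsker}, $\TV(p,q)^2\le\frac{25}{32}\|M\|_F^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $h=1/(k^2\|G\|_F)$. For $j=0,1,\dots,k$, set
\[
b_j=jh, \qquad \theta_j=(1-b_j,\ b_j,\ 1,\ -b_j), \qquad \bbP_j=\bbP_{\theta_j}.
\]
Then $0\le b_j\le\|b_jG\|_F\le 1/k$, so $\theta_j\in\Theta$. Since $G\one=\one$, Equation~\eqref{eq:model} at $\theta_j$ reads $(I-b_jG)Y=(I-b_jG)(\one+T)+\varepsilon$, that is,
\[
Y=\one+T+(I-b_jG)^{-1}\varepsilon .
\]
The shift $\one+T$ is the same for every $j$, and $T$ is independent of $\varepsilon$. Lemma~\ref{lem:gauss} therefore gives
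\begin{equation}\label{eq:close}
\TV(\bbP_j,\bbP_0)=\TV\big((I-b_jG)^{-1}\varepsilon,\ \varepsilon\big)\le\frac1k .
\end{equation}

Fix an estimator. Let $E_j$ be the event that at least one of $\hat\alpha$, $\hat\beta$ and $\hat\delta$ is at distance less than $h/2$ from the corresponding coordinate of $\theta_j$. In each of these three coordinates, the values taken by $\theta_1,\dots,\theta_k$ are spaced $h$ apart, so each estimate is that close to at most one of them. Hence at most three of the events $E_1,\dots,E_k$ occur at once, and some $j$ has $\bbP_0(E_j)\le 3/k$. For this $j$, Equation~\eqref{eq:close} gives $\bbP_j(E_j)\le 4/k$. The complement of $E_j$ is the event in Equation~\eqref{eq:main} at $\theta=\theta_j$.
\end{proof}

\section{Proof of Proposition~\ref{prop:shift}}\label{app:shift}

\begin{proof}
Keep $h$ and $b_j$ as above, and translate the line to $\theta_j=(1-b_j-\kappa\tau,\ b_j,\ 1,\ \kappa-b_j)$, on which $\gamma\beta+\delta=\kappa$. Put $U=T-\tau\one$. Equation~\eqref{eq:model} at $\theta_j$ becomes
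\[
Y=\one+T+\kappa GU+(I-b_jG)^{-1}\left(\varepsilon+b_j\kappa G^2U\right).
\]
For a fixed vector $v$, the Kullback--Leibler divergence between $\varepsilon+v$ and $\varepsilon$ is $\|v\|^2/(2\sigma^2)$, so Pinsker's inequality gives $\TV(\varepsilon+v,\varepsilon)\le\|v\|/(2\sigma)$. Conditioning on $T$ and applying the triangle inequality and Lemma~\ref{lem:gauss}, we obtain
\[
\TV(\bbP_j,\bbP_0)
\le b_j\|G\|_F+\frac{b_j|\kappa|}{2\sigma}\,\bbE\|G^2U\|
\le\frac1k\left(1+\frac{|\kappa|\sigma_T\|G\|}{2\sigma}\right),
\]
since $\bbE\|G^2U\|\le\sigma_T\|G^2\|_F\le\sigma_T\|G\|\,\|G\|_F$. The spacing of the $\theta_j$ has not changed, so the last paragraph of Appendix~\ref{app:main} applies with this bound in place of Equation~\eqref{eq:close}.
\end{proof}

\end{document}
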